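\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\s}{{\bf s}}
\newcommand{\stmt}[1]{\medskip\noindent{\em #1:}}

\begin{document}
\title{The Risk of Bayesian Polling Audits for Instant-Runoff, STV and General Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian audit certifies an election when the posterior probability of a wrong outcome falls below a threshold. We determine how small the threshold must be for a polling audit to be risk-limiting, for an arbitrary social choice function and the usual Dirichlet and Dirichlet-tree priors. Up to logarithmic factors, the answer is the smallest local density of the set of tallies for which the announced outcome is wrong. For instant-runoff voting with $N$ ballots and any fixed number of candidates, the largest safe threshold is $(\log N)^{-1+o(1)}$, just as for two candidates. For the single transferable vote it is polynomially small: at most $N^{-1/2+o(1)}$ with five seats, and smaller powers of $N$ occur with more seats. The guarantee for instant-runoff voting is specific to polling, and fails for Bayesian comparison audits with only three candidates.
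\end{abstract}

\section{Introduction}
\label{sec:intro}
An election audit draws paper ballots at random until it either certifies the announced outcome or gives way to a full hand count. Its {\em risk} is the probability that it certifies, when the outcome is wrong. Two kinds of audit control this error in different ways.
\begin{itemize}
\item A {\em risk-limiting audit (RLA)} \cite{RLA} keeps the risk below a given $\alpha$ whatever the true tally. Each new counting rule has typically needed a new design.
\item A {\em Bayesian audit} \cite{RS,Rivest} certifies when the {\em upset probability}, the posterior probability that the outcome is wrong, falls below a threshold $\gamma$. It only needs to run the counting rule on simulated elections, so it applies unchanged to instant-runoff voting (IRV) and the single transferable vote (STV).
\end{itemize}

The threshold is not a bound on the risk. Vora \cite{Vora} asked how the two are related, and gave special priors under which a two-candidate Bayesian audit limits risk. Huang et al.\ \cite{Huang} showed that a two-candidate audit with any prior can be {\em calibrated}: the worst true tally is a tie, so one may lower $\gamma$ until the risk at a tie is $\alpha$.

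For ranked elections, no worst tally is known. Everest et al.\ \cite{Everest} built an IRV contest in which a Bayesian audit with $\gamma=0.01$ certified the wrong winner in 79\% of their trials, and they left the calibration of IRV and STV audits as an open problem. A martingale bound, recalled in section \ref{sec:review}, shows that a threshold polynomially small in the number of ballots $N$ is always safe. The question is whether so small a threshold is needed. We show that it is needed for STV and is not needed for IRV, and we identify the quantity that decides the matter for every counting rule.

\subsection{Our contributions}
We use the priors already proposed for Bayesian audits, and we do not alter the audit.
\begin{enumerate}
\item For every social choice function, we determine the largest safe threshold, up to logarithmic factors in its value and in the scale at which it is measured (Theorem 1). It is the smallest fraction of prior mass that wrong tallies occupy in a neighborhood of a wrong tally.

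\item For IRV, we show that the risk of an audit with $R$ rounds is at most
\[ C\,\gamma\,\log^{C}(e/\gamma)\,\min\{R,\log N\}, \]
where $C$ depends only on the ballot format and the prior (Theorem 3). If the audit may stop after any ballot, the largest safe threshold is $(\log N)^{-1+o(1)}$. The risk bound also holds for plurality, approval, Borda and D'Hondt elections.

\item For STV with $3m-1$ seats, we show that the largest safe threshold can be as small as $N^{-(m-1)/2+o(1)}$, and that a single round is enough to cause the failure (Theorem 4).

\item We give a three-candidate IRV election in which a Bayesian {\em comparison} audit of $n$ ballots almost always reports an upset probability of $O(n^{-1/2})$, although the outcome is wrong (Theorem 5).
\end{enumerate}

These results give orders of growth in $N$ and $\gamma$ for a fixed ballot format. Our constants grow quickly with the number of ballot types, and are too large to set the threshold of an actual audit.

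Our proofs sum a stopping inequality over sample sequences, as Wald \cite{Wald} and Vora \cite{Vora} do, but only over sequences that resemble one true tally. Comparing the prior masses of large and small neighborhoods is a familiar step in the study of posterior convergence \cite{GGV}. That the shape of a hypothesis separates posterior probabilities from $p$-values is known from the work of Efron and Tibshirani \cite{ET}.

\subsection{Organization}
Section \ref{sec:model} sets out the model, and section \ref{sec:review} reviews the audits and what is known about them. Section \ref{sec:theorems} relates risk to upset probability for a general election. Section \ref{sec:ranked} treats IRV and STV, and section \ref{sec:conc} lists open problems. The longer proofs are in the Appendix.

\section{The Model}
\label{sec:model}
Each of $N$ ballots has one of $d\ge2$ {\em types}; in a ranked election a type is a possibly partial ranking. A {\em tally} is a vector $y\in\mathbb Z_{\ge0}^d$ with sum $N$. The true tally is $x$. We write $W$ for the set of {\em wrong} tallies, those for which the counting rule does not give the announced outcome. The rule enters only through $W$, which may be any nonempty set.

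Ballots are drawn uniformly without replacement. If a sample sequence $\s$ of length $n$ contains $k_j$ ballots of type $j$, its probability under the tally $y$ is
\[ P_y(\s)=\frac{\prod_j (y_j)_{k_j}}{(N)_n},\qquad (a)_k=a(a-1)\cdots(a-k+1). \]
We write
\[ \hat x=\frac Nn\,k,\qquad t_n=\frac{N-n}{n}. \]
The estimate $\hat x_j$ has mean $x_j$ and variance at most $t_nx_j$, so we call $t_n$ the {\em scale} of the sample. Larger samples have smaller scales.

Throughout, $d$ and the parameters of the prior are fixed. The constants $C,c>0$, and those implied by $O(\cdot)$, may depend on them and may change from line to line. They never depend on $N$, $x$ or $\gamma$. Logarithms are natural unless a base is shown.

\section{Defining the audit}
\label{sec:review}
This section contains definitions and earlier results.
\begin{enumerate}
\item {\em Bayesian audits} \cite{RS}

Given a prior $\pi$ on tallies, the upset probability of a sample is
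\begin{equation}
u(\s)=\frac{\sum_{y\in W}\pi(y)P_y(\s)}{\sum_y\pi(y)P_y(\s)}.
\label{eqn:upset}
\end{equation}
The audit has a set of {\em rounds} ${\cal N}\subseteq\{1,\dots,N-1\}$. It certifies at the first sample size $n\in{\cal N}$ at which $u<\gamma$, and counts all ballots if there is none. We call the audit {\em sequential} if ${\cal N}=\{1,\dots,N-1\}$, and {\em capped at $n_0$} if ${\cal N}=\{1,\dots,n_0\}$. An audit that chooses its rounds adaptively, or moves early to a hand count, has no more risk than the sequential one.

\item {\em Dirichlet-tree priors} \cite{Everest}

The types are the leaves of a rooted tree. Each internal node divides its probability among its children by an independent Dirichlet vector with positive parameters. The tally is multinomial given the leaf probabilities. A tree of depth one gives the Dirichlet prior, or P\'olya urn, of \cite{RS}.

A Dirichlet vector can be generated by successive independent beta variables, so we may assume that the tree is binary. Let $y_v$ be the number of ballots below node $v$. The tally is then generated from the root down by beta-binomial splits. For a child $w$ of a node $v$ with parameters $(a,b)$,
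\begin{equation}
Pr[y_w=i\mid y_v=m]\ \asymp\ \frac{(i+1)^{a-1}(m-i+1)^{b-1}}{(m+1)^{a+b-1}},\qquad 0\le i\le m.
\label{eqn:bb}
\end{equation}
Here $\asymp$ denotes equality up to constant factors, and we used $\Gamma(i+a)/i!\asymp(i+1)^{a-1}$.

\item {\em Risk limits and calibration} \cite{RLA,Huang}

The {\em largest risk} of an audit is $\max_{x\in W}P_x[\mbox{certify}]$. The audit is an $\alpha$-{\em RLA} if this is at most $\alpha$. For fixed $\alpha\in(0,1)$, the {\em largest safe threshold} $\gamma^*$ is the supremum of the $\gamma\le1$ for which the Bayesian audit is an $\alpha$-{\em RLA}.

Waudby-Smith and Ramdas \cite{WR} showed that the ratio of the prior to the posterior probability of the true tally ever exceeds $1/\alpha$ with probability at most $\alpha$. If $x\in W$, then $u$ is at least the posterior probability of $x$. Hence
\begin{equation}
\gamma^*\ \ge\ \alpha\min_{x\in W}\pi(x),
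\label{eqn:ppr}
\end{equation}
which is of order $N^{-(d-1)}$ for the uniform prior. We know of no better earlier bound for IRV or STV. The existing {\em RLA}s for IRV \cite{RAIRE,AWAIRE} and for some STV contests \cite{STV2,Meek} use other stopping rules, and do not bound the risk of a Bayesian audit.
\end{enumerate}

\section{Relationships Between Risk and Upset Probability}
\label{sec:theorems}
A sample cannot distinguish the true tally from its neighbors. If the true tally is wrong but nearly all of its neighbors are correct, the upset probability will be small. We show that, apart from logarithmic factors, this is the only way in which a Bayesian polling audit can fail.

\subsection{Neighborhoods and regular priors}
For a tally $x$ and a scale $t>0$, define
\[ B(x,t)=\{\mbox{tallies }y:\ |y_j-x_j|\le\sqrt{tx_j}+t\ \mbox{ for all }j\},\qquad
\Delta_t(x,y)=\max_j\frac{|y_j-x_j|}{\sqrt{tx_j}+t+1}. \]
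Note that $B(x,t)$ is much narrower along rare ballot types than along common ones.

\stmt{Definition 1} Let $\kappa\ge1$. A prior is {\em $\kappa$-regular} if, for all tallies $x$, all $t>0$ and all $\lambda\ge1$,
\[ \pi(\{y:\Delta_t(x,y)\le\lambda\})\ \le\ (2\lambda)^\kappa\,\pi(B(x,t)). \]

Taking $\lambda=N$ and $t$ very small shows that $\pi(x)\ge(2N)^{-\kappa}$ for every $x$.

\stmt{Lemma 1} Every Dirichlet-tree prior is $\kappa$-regular, for some $\kappa$ that does not depend on $N$.

\stmt{Proof} See the Appendix.

\subsection{The largest safe threshold}
\stmt{Definition 2} For $0<\tau\le N$, the {\em smallest local density} of $W$ above scale $\tau$ is
\[ \omega(\tau)=\inf_{x\in W,\ \tau\le t\le N}\ \frac{\pi(W\cap B(x,t))}{\pi(B(x,t))}. \]

\stmt{Theorem 1} Fix $\alpha$, $d$ and $\kappa$, let $N$ be large enough, and put $\Lambda=(\log N)^{4\kappa+2}$. Consider any $W$, any $\kappa$-regular prior, and the audit capped at $n_0$. Write $\tau=t_{n_0}$. Then
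\begin{enumerate}
\item[(a)] $\gamma^*\ge\omega(\tau/\Lambda)/\Lambda$;
\item[(b)] $\gamma^*\le\Lambda\,\omega(\Lambda\tau)$, provided $1\le\tau\le N/\Lambda$. This holds already for an audit with one round, of a suitable size $n\le n_0$.
\end{enumerate}

\stmt{Proof} See the Appendix.

\subsection{A bound that is nearly linear in the threshold}
Theorem 1 treats $\alpha$ as a constant. To follow the risk as $\gamma\to0$, we count only those neighbors in which no type loses much of its count:
\[ B^\uparrow(x,t)=\{y\in B(x,t):\ y_j\ge(1-\sqrt{t/N})\,x_j\ \mbox{ for all }j\}, \]
\[ \omega^\uparrow=\inf_{x\in W,\ 0<t\le N}\ \frac{\pi(W\cap B^\uparrow(x,t))}{\pi(B(x,t))}. \]

\stmt{Theorem 2} For any $W$ and any $\kappa$-regular prior, an audit with $R$ rounds has largest risk at most
\[ \frac{C}{\omega^\uparrow}\ \gamma\,\log^{4\kappa}(e/\gamma)\,\min\{R,\log N\}, \]
where $C$ depends only on $d$ and $\kappa$.

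\stmt{Proof} See the Appendix.

\medskip
We next give a condition that keeps $\omega^\uparrow$ away from zero. Informally, every inequality that makes the outcome wrong can be strengthened by adding ballots of some type, and that type is not rare compared with the others in the inequality.

\stmt{Definition 3} Let $M\ge1$. The set $W$ is {\em $M$-triangular} if for each $x\in W$ there are distinct types $b_1,b_2,\dots$ and linear forms $\ell(y)=\sum_j\ell_jy_j$, with $\ell(x)\ge0$ and all $|\ell_j|\le M$, such that:
\begin{enumerate}
\item[(i)] every tally $y$ satisfying $\ell(y)\ge\ell(x)/2$ for all the forms lies in $W$;
\item[(ii)] every form has a {\em pivot} $b_i$, meaning that $\ell_{b_i}\ge1$, that $\ell_{b_{i'}}\ge0$ for $i'>i$, and that $x_j\le Mx_{b_i}$ whenever $\ell_j\ne0$.
\end{enumerate}

\stmt{Lemma 2} If $W$ is $M$-triangular and the prior is $\kappa$-regular, then $\omega^\uparrow$ is at least a positive constant depending only on $d$, $M$ and $\kappa$.

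\stmt{Proof} See the Appendix.

\stmt{Corollary 1} Suppose $W$ is the union of finitely many sets $\{\ell\ge0\}$ or $\{\ell>0\}$, where the forms do not depend on $N$ and each has a positive coefficient. Then Theorem 2 holds with a constant, depending also on the forms, in place of $\omega^\uparrow$. This covers plurality, approval, Borda and D'Hondt elections.

\stmt{Proof} For $x\in W$, use one form that places $x$ in $W$, scaled so that its nonzero coefficients have absolute value at least 1. Let $b_1$ be the most frequent type in $x$ among those with a positive coefficient. Since $\ell(x)\ge0$, each $j$ with $\ell_j<0$ has $x_j\le d\,(\max_i\ell_i)\,x_{b_1}$. So $W$ is triangular and Lemma 2 applies. \hfill$\Box$

\section{Calibrating Audits of Ranked Elections}
\label{sec:ranked}
\subsection{Instant-runoff voting}
At each stage of an IRV count, every ballot counts for its highest-ranked remaining candidate, if any, and the candidate with the fewest ballots is eliminated. The last remaining candidate wins. Ties are broken by a fixed order of the candidates. (The proofs are the same if a tally is called wrong whenever some way of breaking ties defeats the announced winner.)

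\stmt{Theorem 3} Fix any number of candidates, at least two, and any Dirichlet-tree prior.
\begin{enumerate}
\item[(a)] A Bayesian polling audit of IRV with $R$ rounds has largest risk at most
\[ C\,\gamma\,\log^{C}(e/\gamma)\,\min\{R,\log N\}. \]
\item[(b)] For each fixed $\alpha$, the sequential audit has $\gamma^*=(\log N)^{-1+o(1)}$.
\end{enumerate}

\stmt{Proof} Let $x\in W$, and list the $D$ candidates as $e_1,\dots,e_D$ in their order of elimination under $x$, with the winner last. Let $T_r(e;y)$ be the number of ballots in $y$ that count for $e$ when $e_1,\dots,e_{r-1}$ are removed. We use the forms
\[ \ell^{r,i}(y)=T_r(e_i;y)-T_r(e_r;y),\qquad r<i. \]
They are nonnegative at $x$. A tally as in Definition 3(i) keeps all of them nonnegative and keeps the positive ones positive. It therefore has the same elimination order as $x$, and lies in $W$.

Let $b_i$ be the most frequent type in $x$ among those that rank $e_i$ first. Its coefficient in $\ell^{r,i}$ is 1, and that of $b_{i'}$ is 0 for $i'>i$. The eliminated candidate always has the smallest pile, so {\em no pile more than doubles in one stage}. Hence every type $j$ that appears in $\ell^{r,i}$ satisfies
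\[ x_j\ \le\ T_r(e_i;x)\ \le\ 2^{D}\,T_1(e_i;x)\ \le\ 2^{D}d\,x_{b_i}. \]
Thus $W$ is $2^Dd$-triangular, and (a) follows from Lemmas 1 and 2 and Theorem 2. Part (b) is proved in the Appendix. \hfill$\Box$

\medskip
In particular, when the number of rounds is fixed, one threshold limits the risk for elections of every size.

\subsection{The single transferable vote}
We use the weighted inclusive Gregory rule, with all nonempty partial rankings as ballot types. With $S$ seats the quota is $Q=\lfloor N/(S+1)\rfloor+1$. Each ballot starts with weight 1, held by its first choice. The following steps are repeated, with ties broken in any way.
\begin{enumerate}
\item Each continuing candidate who holds at least $Q$ is elected, and ceases to be continuing. If $S$ candidates are elected, or only $S$ are elected or continuing, these win.
\item Otherwise, if some elected candidates have not transferred their surplus, the one with the largest holding $T$ does so. She keeps the fraction $Q/T$ of the weight of each of her ballots. The rest moves to that ballot's next continuing candidate, or is exhausted.
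\item If no surplus remained to be transferred, the continuing candidate with the smallest holding is eliminated, and her ballots move on.
\end{enumerate}

\stmt{Theorem 4} Fix $m\ge2$, $\alpha$, and any Dirichlet-tree prior. For STV with $3m$ candidates and $3m-1$ seats, and all large $N$, the audit capped at $n_0\le N/2$ has
\[ \gamma^*\ \le\ (\log N)^C\,n_0^{-(m-1)/2}. \]
The same holds for a suitable one-round audit of at most $n_0$ ballots. The sequential audit has $N^{-C}\le\gamma^*\le N^{-(m-1)/2+o(1)}$.

\stmt{Proof} See the Appendix.

\medskip
The five-seat case shows the mechanism. Two parties, with almost half the votes each, cast the ballots
\[ A_1>X>Y_1>Z\qquad\mbox{and}\qquad A_2>X>Y_2>Z, \]
and a few voters rank only $Z$. If either party is clearly larger than the other, the sole loser is $Z$. If the parties are very close, $Z$ takes a seat. Suppose they are very close, and $Z$ is announced as the loser. The simulated elections favor one party or the other, and almost all of them confirm the announcement.

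The different thresholds lead to different sample sizes.

\stmt{Corollary 2} Fix a Dirichlet-tree prior and consider sequential audits with $N\ge3$.
\begin{enumerate}
\item[(a)] For IRV and any $\alpha$, some threshold gives an $\alpha$-{\em RLA} with the following property. If every wrong tally differs from $x$ by at least $\mu N$ in some type, then with probability at least $0.9$ the audit examines $O\big(\mu^{-2}\log\frac{\log N}{\alpha\mu}\big)$ ballots.
\item[(b)] For the STV elections of Theorem 4, fixed $\alpha$ and large $N$, any threshold that gives an $\alpha$-{\em RLA} forces the audit to examine at least $c\log N$ ballots, whatever they show.
\end{enumerate}

\stmt{Proof} See the Appendix.

\subsection{Comparison audits}
In a comparison audit every ballot has a known reported type, and drawing it reveals its actual type. The Bayesian version \cite{RS} places an independent Dirichlet prior on the actual types within each reported type. The added information narrows the posterior in some directions and not in others, and Theorem 3 no longer holds.

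\stmt{Theorem 5} Fix such a prior, and let $N$ be a large multiple of 12. There is a three-candidate IRV election with a wrong reported winner such that, for every $1\le n\le N/2$, a uniform sample of $n$ ballots has upset probability at most $C/\sqrt n$ with probability at least $1-C/n$.

\stmt{Proof} See the Appendix.

\section{Conclusions and Future Work}
\label{sec:conc}
The gap between the upset probability and the risk of a polling audit is governed by the local density of the wrong tallies. For IRV this density is bounded below, and the audit needs only the allowance for repeated looks that a two-candidate audit needs. For STV the density can be polynomially small, and the threshold must be too.

The main open problem is the dependence on the number of candidates $D$. We do not know whether, for symmetric Dirichlet priors, IRV can be calibrated with $\log(1/\gamma)$ polynomial in $D$, $\log(1/\alpha)$ and $\log\log N$. Also open are the exact exponent for STV, and the behavior of STV with two, three or four seats.

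\section{Appendix}
When the scale $t$ is understood, we write $h(a)=\sqrt{ta}+t$. We often use the fact that $\Delta_{\epsilon t}\le\Delta_t/\epsilon$ for $0<\epsilon\le1$.

\subsection*{Two lemmas on samples}
Let $L\ge1$. Call a sample of size $1\le n<N$ {\em $(x,t,L)$-typical} if $t/2<t_n\le t$ and $\Delta_t(x,\hat x)\le L$. Lemma 3 says that distant tallies rarely produce a typical sample. Lemma 4 says that nearby tallies produce it almost as often as $x$ does.

\stmt{Lemma 3} Let $y$ be a tally and $t>0$.
\begin{enumerate}
\item[(a)] For $\lambda\ge1$, $\ P_y[\Delta_t(y,\hat x)>\lambda\mbox{ for some $n$ with }t_n\le t]\le2d\,e^{1-\lambda}$.
\item[(b)] If $\lambda\ge L$ and $\Delta_t(x,y)>5\lambda^2$, then $P_y[\mbox{the sample is ever $(x,t,L)$-typical}]\le2d\,e^{1-\lambda}$.
\end{enumerate}

\stmt{Proof} (a) Let $n$ be the smallest size with $t_n\le t$, and put $p=n/N$ and $q=1-p$. The count $k_j$ is the number of the $y_j$ ballots of type $j$ that fall in the first $n$ of $N$ positions. By \cite[Theorem 4]{Hoeffding}, a convex function of $k_j$ has expectation at most that of the same function of a Binomial$(y_j,p)$ variable. Since $e^v\le1+v+v^2$ for $|v|\le1$,
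\[ E\,e^{\theta(k_j-py_j)}\le e^{\theta^2y_jpq}\le e\qquad\mbox{for }|\theta|\le\frac1{\sqrt{y_jpq}+1}. \]
Now $h(y_j)+1\ge\sqrt{t_ny_j}+t_n+1=(\sqrt{y_jpq}+1)/p$. So $\exp(\pm(\hat x_j-y_j)/(h(y_j)+1))$ has mean at most $e$ at size $n$. As the size decreases from $N$ to $n$, the estimates $\hat x_j$ form a martingale. Doob's maximal inequality, and a union bound over types and signs, give (a).

(b) Suppose a sample is typical and also has $\Delta_t(y,\hat x)\le\lambda$. Put $\delta=|y_j-x_j|$ and $H=h(x_j)+1$. Since $h(y_j)\le h(x_j)+\sqrt{t\delta}$,
\[ \delta\ \le\ LH+\lambda(H+\sqrt{t\delta})\ \le\ 2\lambda H+\delta/2+\lambda^2t/2. \]
Thus $\delta\le5\lambda^2H$ for every $j$, contrary to assumption. So (b) follows from (a). \hfill$\Box$

\stmt{Lemma 4} Let $\s$ be $(x,t,L)$-typical, let $0<\eta\le1$, and put $\epsilon=\eta/(100L)^2$. Then $P_y(\s)\ge2^{-d}P_x(\s)$ in each of the following cases:
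\begin{enumerate}
\item[(I)] $y\in B^\uparrow(x,\epsilon t)$;
\item[(II)] $y\in B(x,\epsilon t)$ and $\s$ is {\em clean}, meaning that $k_j=0$ whenever $x_j<\eta t$.
\end{enumerate}

\stmt{Proof} We may assume $P_x(\s)>0$. In both cases,
\begin{equation}
\mbox{for every $j$,}\qquad k_j=0\quad\mbox{or}\quad x_j-y_j\le x_j/(50L).
\label{eqn:rel}
\end{equation}
In case (I) this holds because $t<2N$. In case (II), $k_j>0$ implies $t\le x_j/\eta$, and so $\sqrt{\epsilon tx_j}+\epsilon t\le2\sqrt{\epsilon/\eta}\,x_j$.

Let $q=1-n/N$. Since $x$ and $y$ have the same sum,
\[ \frac{P_y(\s)}{P_x(\s)}=\prod_jF_j,\qquad F_j=q^{\,y_j-x_j}\,\frac{(y_j)_{k_j}}{(x_j)_{k_j}}. \]
We show that each $F_j\ge1/2$. Put $\delta=|y_j-x_j|$ and $h=h(x_j)$. If $\delta=0$ then $F_j=1$, so assume $1\le\delta\le\sqrt\epsilon\,h$. For the $\delta$ integers $i$ with $\min(x_j,y_j)<i\le\max(x_j,y_j)$, write
\[ \frac{i-k_j}{qi}=1+\xi_i,\qquad \xi_i=\frac{i-\hat x_j}{t_n\,i}. \]
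Then $F_j=\prod_i(1+\xi_i)^{-1}$ if $y_j>x_j$, and $F_j=\prod_i(1+\xi_i)$ if $y_j<x_j$. It suffices to show $\delta\xi_i\le1/2$ in the first case and $\delta\xi_i\ge-1/2$ in the second. Note that $t_n>t/2$ and $|i-\hat x_j|\le\delta+L(h+1)\le3Lh$.
\begin{itemize}
\item If $x_j\ge t$, then $h^2\le4tx_j$ and $i\ge x_j/2$. So $\delta|\xi_i|\le48L\sqrt\epsilon<1/2$.
\item If $x_j<t$ and $y_j>x_j$, then $h\le2t$ and $\xi_i\le1/t_n$. So $\delta\xi_i\le4\sqrt\epsilon<1/2$.
\item If $x_j<t$, $y_j<x_j$ and $k_j=0$, then $\xi_i>0$.
\item If $x_j<t$, $y_j<x_j$ and $k_j>0$, then (\ref{eqn:rel}) gives $\delta\le x_j/(50L)$ and $i\ge x_j/2$. With $h\le2t$ we get $\delta|\xi_i|\le24/50$. \hfill$\Box$
\end{itemize}

\subsection*{Proof of Theorem 2}
Fix $x\in W$. Put $L=\log(e/\gamma)$ and $\epsilon=\eta/(100L)^2$. We take $\eta=1$ here, but keep $\eta$ in the formulas for later use.

Group the rounds into {\em blocks}, one for each $t=2^i$ with $i\in\mathbb Z$, consisting of the $n\in{\cal N}$ with $t/2<t_n\le t$. At most $\min\{R,\,2\log_2N+2\}$ blocks are nonempty. Fix one, and note that $\epsilon t\le N$. By Lemma 3(a), the probability under $x$ of certifying in this block on a sample that is not $(x,t,L)$-typical is at most $2d\gamma$.

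Let $\cal E$ be any set of typical sequences at which the audit stops and certifies. No member of $\cal E$ extends another, so their probabilities add. Each member has $u(\s)<\gamma$. Clearing the denominator in (\ref{eqn:upset}) and summing over $\cal E$ gives
\begin{equation}
\sum_{y\in W}\pi(y)P_y({\cal E})\ \le\ \gamma\sum_y\pi(y)P_y({\cal E}).
\label{eqn:local}
\end{equation}
To bound the right side, split the tallies into those with $\Delta_t(x,y)\le5L^2$ and the shells $5(L+i)^2<\Delta_t(x,y)\le5(L+i+1)^2$, for $i\ge0$. Regularity at scale $\epsilon t$ and Lemma 3(b) give
\begin{align}
\frac{\sum_y\pi(y)P_y({\cal E})}{\pi(B(x,\epsilon t))}
&\le\Big(\frac{10L^2}{\epsilon}\Big)^\kappa+\sum_{i\ge0}\Big(\frac{10(L+i+1)^2}{\epsilon}\Big)^\kappa\,2d\,e^{1-L-i}\nonumber\\
&\le C\,L^{4\kappa}\eta^{-\kappa}.
\label{eqn:shells}
\end{align}
By Lemma 4(I), the left side of (\ref{eqn:local}) is at least
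\[ 2^{-d}P_x({\cal E})\,\pi(W\cap B^\uparrow(x,\epsilon t))\ \ge\ 2^{-d}P_x({\cal E})\,\omega^\uparrow\,\pi(B(x,\epsilon t)). \]
Hence $P_x({\cal E})\le C\gamma L^{4\kappa}/\omega^\uparrow$. Let $\cal E$ consist of all typical certifying sequences, add $2d\gamma$, and sum over the blocks. \hfill$\Box$

\subsection*{Proof of Theorem 1}
(a) Let $\gamma=\omega(\tau/\Lambda)/\Lambda$ and $\eta=\alpha/(4d)$, and follow the preceding proof. Since $\omega(\tau/\Lambda)\ge(2N)^{-\kappa}$, for large $N$ we have $L\le(\kappa+1)\log N$ and $\epsilon\ge1/\Lambda$. Every nonempty block has $t\ge\tau$, so $\epsilon t\ge\tau/\Lambda$.

If a sample in any block fails to be clean because of type $j$, then $t_n>x_j/(2\eta)$. A ballot of type $j$ was therefore among the first $2\eta N/x_j$ draws, an event of probability at most $2\eta$. So certification on a sample that is not clean has total probability at most $2d\eta=\alpha/2$.

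In each block, let $\cal E$ consist of the certifying sequences that are typical and clean. By Lemma 4(II), the left side of (\ref{eqn:local}) is at least $2^{-d}P_x({\cal E})\,\omega(\tau/\Lambda)\,\pi(B(x,\epsilon t))$. With (\ref{eqn:shells}), the risk is at most
\[ \frac\alpha2+C\log N\cdot\frac{\gamma\,L^{4\kappa}\eta^{-\kappa}}{\omega(\tau/\Lambda)}\ \le\ \frac\alpha2+\frac{C\eta^{-\kappa}}{\log N}, \]
which is at most $\alpha$ for large $N$.

(b) We begin with an inequality that holds for every tally $x$ and every size $1\le n<N$. Take constants $L$ and $\eta$, and $\epsilon=\eta/(100L)^2$. Let $\cal G$ be the set of samples of size $n$ that are $(x,t_n,L)$-typical and clean. As above, $P_x({\cal G})\ge1-2de^{1-L}-2d\eta$. For $\s\in\cal G$, Lemma 4(II) shows that the denominator of (\ref{eqn:upset}) is at least $2^{-d}\pi(B(x,\epsilon t_n))P_x(\s)$. Therefore
\begin{equation}
\sum_{\s\in\cal G}P_x(\s)\,u(\s)\ \le\ \frac{2^d\sum_{y\in W}\pi(y)P_y({\cal G})}{\pi(B(x,\epsilon t_n))}.
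\label{eqn:mean}
\end{equation}

Now fix $L$ and $\eta$ so that $P_x({\cal G})\ge(1+\alpha)/2$. Choose $x\in W$ and $t\in[\Lambda\tau,N]$ at which the ratio in Definition 2 is at most $2\omega(\Lambda\tau)$. Put $\lambda=(\kappa+1)\log N$ and $\Lambda_0=100\lambda^4$. Let $n$ be the smallest size with $t_n\le t/\Lambda_0$. Then $2\le n\le N-1$, so $t_{n-1}\le4t_n$. For large $N$ this gives $t_n\ge t/(4\Lambda_0)\ge\tau\ge1$, and in particular $n\le n_0$.

If $y\notin B(x,t)$, then $\Delta_{t_n}(x,y)>\sqrt{\Lambda_0}/2=5\lambda^2$. For such $y$, Lemma 3(b) gives
\[ P_y({\cal G})\le2d\,e^{1-\lambda}\le(2N)^{-\kappa}\le\pi(x). \]
So the sum on the right of (\ref{eqn:mean}) is at most $2\pi(W\cap B(x,t))$. By regularity, $\pi(B(x,t))\le(8\Lambda_0/\epsilon)^\kappa\,\pi(B(x,\epsilon t_n))$. Hence (\ref{eqn:mean}) is at most $C\epsilon^{-\kappa}(\log N)^{4\kappa}\omega(\Lambda\tau)$.

If $\gamma\ge\Lambda\,\omega(\Lambda\tau)$, Markov's inequality now gives $P_x[{\cal G}\mbox{ and }u\ge\gamma]\le C\epsilon^{-\kappa}/\log^2N$. For large $N$, the probability that $u<\gamma$ at size $n$ thus exceeds $\alpha$. \hfill$\Box$

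\subsection*{Proof of Lemma 1}
Fix $x$ and $t$. Put $g=t+1$, and for each node $v$ of the binary tree put $H_v=h(x_v)+1$ and $X_v=x_v+g$. Then $g\le H_v\le2\sqrt{gX_v}\le2X_v$. For each internal node $v$, choose a child $w$ with $x_w\le x_v/2$, and let $a$ be its parameter in (\ref{eqn:bb}). Define
\[ f_v=\frac{H_w}{X_w}\Big(\frac{X_w}{X_v}\Big)^a\ \le\ 2. \]
We show that $\pi(\{y:\Delta_t(x,y)\le\lambda\})\le(2\lambda)^C\prod_vf_v$ and that $\pi(B(x,t))\ge c\prod_vf_v$. Together these prove the lemma.

{\em Upper bound.} Write $A\lesssim A'$ for $A\le(2\lambda)^CA'$, and put $\lambda'=d\lambda$. If $\Delta_t(x,y)\le\lambda$, then $|y_v-x_v|\le\lambda'H_v$ at every node. Since $y$ is generated from the root down, it suffices to prove
\[ Pr[\,|y_w-x_w|\le\lambda'H_w\mid y_v=m\,]\lesssim f_v\qquad\mbox{when }|m-x_v|\le\lambda'H_v. \]
If $X_v\le(20\lambda')^2g$, then $1\lesssim f_v$ and we are done. Otherwise $\lambda'H_w\le\lambda'H_v\le X_v/10$ and $x_v\ge0.99X_v$. For each $i\ge0$ with $|i-x_w|\le\lambda'H_w$, both $m-i+1$ and $m+1$ then lie in $[X_v/4,\,2X_v]$. By (\ref{eqn:bb}), each such $i$ has probability at most $C(i+1)^{a-1}X_v^{-a}$. It remains to check that $\sum_i(i+1)^{a-1}\lesssim H_wX_w^{a-1}$.
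\begin{itemize}
\item If $X_w>(20\lambda')^2g$, there are at most $3\lambda'H_w$ terms, and each has $i+1\asymp X_w$.
\item Otherwise $g\le X_w\lesssim g$ and $i+1\lesssim g$. Since $a>0$, the sum is $\lesssim g^a\lesssim H_wX_w^{a-1}$.
\end{itemize}

{\em Lower bound.} Let $0<\beta\le1/8$ be a constant, and suppose $y_v=m$ with $|m-x_v|\le\beta h(x_v)$. We claim that
\begin{equation}
Pr[\,|y_w-x_w|\le4\beta h(x_w)\mid y_v=m\,]\ \ge\ cf_v,
\label{eqn:lower}
\end{equation}
where $c$ depends on $\beta$. We use $h(z)\le(3t+z)/2$.
\begin{itemize}
\item If $m\le4\beta t$, then $x_v\le6\beta t$ and $x_w\le3\beta t$. The event in (\ref{eqn:lower}) is then certain.
\item If $m>4\beta t$, then $x_v\le3m/2$, $x_w\le3m/4$, $\beta h(x_w)\le m/2$ and $m+1\asymp X_v$. Put $r=\lfloor\beta h(x_w)/4\rfloor$, so that $r+1\asymp H_w$. The interval $[x_w+r/2,\,x_w+r]$ contains at least $(r+1)/2$ integers $i$. Each has $i+1\asymp X_w$ and $i\le7m/8$. By (\ref{eqn:bb}), each has probability at least $cX_w^{a-1}X_v^{-a}$, which gives (\ref{eqn:lower}).
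\end{itemize}
On the event in (\ref{eqn:lower}), the other child $w'$ has $|y_{w'}-x_{w'}|\le\beta h(x_v)+4\beta h(x_w)\le8\beta h(x_{w'})$. So both children satisfy the hypothesis with $8\beta$ in place of $\beta$. At the root, $y_v=x_v=N$, and we start with $\beta=8^{-d}$. The tree has depth less than $d$, so all the events together place $y$ in $B(x,t)$. \hfill$\Box$

\subsection*{Proof of Lemma 2}
Fix $x\in W$ and $0<t\le N$, and write $h_j=h(x_j)$. We find a tally $z$ with
\begin{equation}
B(z,\epsilon t)\ \subseteq\ W\cap B^\uparrow(x,t),
\label{eqn:ball}
\end{equation}
where $\epsilon$ depends only on $d$ and $M$. We do so by shrinking $x$ slightly and adding ballots, with many more added to each pivot than to the one before. Put
\[ K=2dM^2+1,\qquad \rho=\frac{K^{-d}}{4d^2},\qquad G=\frac2\rho,\qquad \sqrt\epsilon=\frac{G^{-d}}4. \]
Let $\rho_j=K^i\rho$ if $j=b_i$, and $\rho_j=\rho$ for the other types.

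{\em Types that will not move.} One of the $d+1$ intervals $(G^i,G^{i+1}]$, $0\le i\le d$, contains no $h_j$. Call it $(J,GJ]$. Type $j$ is {\em frozen} if $h_j\le J$, and {\em active} if $h_j>GJ$.

{\em The center.} Let $\theta=\sum\rho_jh_j\big/\sum x_j$, with both sums over active types, and let $\theta=0$ if there are none. If any type is active then so is the most frequent one, which has $x_j\ge N/d$. Also $h_j\le2\sqrt{tN}$ and $\rho_j\le1/(4d^2)$. Hence
\[ \theta\le\tfrac12\sqrt{t/N}\le\tfrac12,\qquad \theta x_j\le h_j/2. \]
For frozen $j$, let $z_j=x_j$. For active $j$, let $z_j$ be $(1-\theta)x_j+\rho_jh_j$ rounded up or down. By the choice of $\theta$, the rounding can be done so that $z$ has sum $N$.

{\em Its neighborhood lies in $B^\uparrow(x,t)$.} Let $y\in B(z,\epsilon t)$, and put $v_j=y_j-(1-\theta)x_j$. Since $z_j\le x_j+h_j$, we have $h(z_j)\le2h_j$, and so $|y_j-z_j|\le2\sqrt\epsilon\,h_j$. For frozen $j$ this is less than 1, so $y_j=x_j$ and $0\le v_j\le J$. For active $j$,
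\[ |v_j-\rho_jh_j|\ \le\ 1+2\sqrt\epsilon\,h_j\ \le\ \rho h_j, \]
so $0\le v_j\le2\rho_jh_j\le h_j$. It follows that $y\in B^\uparrow(x,t)$.

{\em Its neighborhood lies in $W$.} Take a form $\ell$ with pivot $b=b_i$. Every $j$ with $\ell_j\ne0$ has $h_j\le Mh_b$. If $b$ is frozen, then so are all these types, because $M\le G$, and hence $\ell(y)=\ell(x)$.

If $b$ is active, then $v_b\ge(K^i-1)\rho h_b$. An active type with $\ell_j<0$ has $\rho_j\le K^{i-1}\rho$, so $v_j\le2MK^{i-1}\rho h_b$. A frozen type obeys the same bound, since $J<h_b/G$. Therefore
\[ \ell(y)-(1-\theta)\ell(x)=\sum_j\ell_jv_j\ \ge\ \big(K^i-1-2dM^2K^{i-1}\big)\rho h_b\ \ge\ 0. \]
In both cases $\ell(y)\ge\ell(x)/2$. So $y\in W$, and (\ref{eqn:ball}) holds.

Finally, $z_j\ge x_j/2$ and $|z_j-x_j|\le h_j$. Every $y\in B(x,t)$ therefore has $\Delta_{\epsilon t}(z,y)\le3/\epsilon$. Regularity gives $\pi(B(x,t))\le(6/\epsilon)^\kappa\pi(B(z,\epsilon t))$, so $\omega^\uparrow\ge(\epsilon/6)^\kappa$. \hfill$\Box$

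\subsection*{Proof of Theorem 3(b)}
Part (a) gives $\gamma^*\ge(\log N)^{-1-o(1)}$. For the converse, fix $0<\zeta<1$ and let $\gamma=(\log N)^{-1+\zeta}$. We show that the largest risk tends to 1. This is the classical effect of repeated testing near a tie, and we use two published facts.
\begin{itemize}
\item For a simple random walk $Z_n$, the ratio of $\max_{n\le r}Z_n/\sqrt n$ to $\sqrt{2\log\log r}$ tends to 1 in probability as $r\to\infty$ \cite{DE}.
\item If $V$ is Beta$(a,b)$ and $v\ge0$, then $Pr[V\le EV-v]\le e^{-2(a+b+1)v^2}$ \cite{MA}.
\end{itemize}
Let type 1 rank the announced winner first, and let type 2 rank a rival first. Take $x_1=\lceil N/2\rceil-1$ and $x_2=N-x_1$, so that $x\in W$. The first $N^{1/3}$ draws are within total variation distance $o(1)$ of fair coin tosses. Put $z=\sqrt{(2-\zeta)\log\log N}$. Apply the first fact with $r=N^{1/3}$ and with $r=\log^4N$. With probability tending to 1, some $n\in[\log^4N,\,N^{1/3}]$ has $k_1-k_2\ge(z+1)\sqrt n$.

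Consider the posterior at such a sample. The probability of leaf 1 is a product of independent beta variables. Let $V$ be the one at the node where the paths to leaves 1 and 2 separate. Its parameters sum to at least $n$, and its mean is $k_1/n+O(1/n)$. Each of the others has mean $1-O(1/n)$. Given the product, $y_1-k_1$ is binomial with $N-n$ trials. Hence
\[ E\,|y_1/N-V|=O(1/n+n/N+N^{-1/2})=O(1/n). \]
A wrong tally has $y_1\le N/2$. So for large $N$,
\[ u\ \le\ Pr\Big[V\le\frac12+\frac1{4\sqrt n}\Big]+Pr\Big[\Big|\frac{y_1}N-V\Big|\ge\frac1{4\sqrt n}\Big]\ \le\ e^{-z^2/2}+O(n^{-1/2})\ <\ \gamma. \]
\hfill$\Box$

\subsection*{Proof of Theorem 4}
Name the candidates $A_1,\dots,A_m$, $X$, $Y_1,\dots,Y_m$, $U_1,\dots,U_{m-2}$ and $Z$, where $Z$ is the announced loser. The quota satisfies $3m(Q-1)\le N<3mQ$. For $1\le i\le m$, the ballot of {\em party $i$} is
\[ A_i>X>Y_i>U_1>\cdots>U_{m-2}>Z. \]
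Consider a tally with $y_i\in[2.9Q,\,3.1Q]$ ballots of party $i$ for each $i$, and with $\delta\le0.1Q$ other ballots of any types. Only one candidate loses, so the first elimination ends the count.

{\em The opening of the count.} All the $A_i$ are elected at once. Renumber the parties so that $A_1$ transfers first; then $y_1\ge\max_iy_i-\delta$. This transfer elects $X$, who holds between $1.9Q$ and $2.2Q$. The other $A_i$ hold more, so they transfer next. Their party ballots skip $X$ and elect $Y_2,\dots,Y_m$, each holding between $1.9Q$ and $2.2Q$. At this point $Y_1$, the $U_j$ and $Z$ are continuing.

From here on, while $Y_1$ is continuing, all the weight of party 1 is held by $A_1$, $X$ and $Y_1$. While some $U_j$ is continuing, the weight that is held by $Z$ or exhausted is at most $\delta$.

No elimination occurs while some $U_j$ is continuing. Indeed, at an elimination every candidate holds at most $Q$. Then $U_j$ would hold at least $N-\delta-(3m-2)Q\ge Q$, and would have been elected. So an elimination can only be a contest between $Y_1$ and $Z$.

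{\em If $\max_iy_i\ge3Q+\delta$, then $Z$ loses.} Here $y_1\ge3Q$. So $A_1$, $X$ and $Y_1$ together hold at least $3Q$, whether or not $Y_1$ has been elected. If $Z$ reached the quota, all the $U_j$ would be elected, and the total weight would be at least $3mQ>N$. So $Z$ never reaches it. Nor is there an elimination, since $Y_1$ would then hold at least $y_1-2Q\ge Q$. The count therefore ends with everyone but $Z$ elected.

{\em A tally at which $Z$ wins.} Let $x$ have $x_i=\lfloor N/m\rfloor-2m$ ballots of each party, and let the remaining $O(1)$ ballots rank only $Z$. Then $Y_1$ never holds more than $x_1-2Q<Q$. If there is no elimination, $Y_1$ is the loser. If there is one, $Y_1$ holds $x_1-2Q$, and $Y_1$ and $Z$ together hold $N-(3m-2)Q$. So $Z$ leads by
\[ N-2x_1-(3m-6)Q\ \ge\ 4m-(3m-6)\ >\ 0, \]
and again $Y_1$ loses. Thus $x\in W$.

{\em The density at $x$.} We may assume $n_0\ge\Lambda^2$, since otherwise the claimed bound exceeds 1 for a suitable $C$. Put $t=\Lambda t_{n_0}$, so that $1\le t\le\Lambda N/n_0=o(N)$. Every $y\in B(x,t)$ has $\delta=O(t)$, and for large $N$ it meets the conditions at the start of the proof.

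Partition $B(x,t)$ according to the counts of the non-party types. Each part has at least $c(tN)^{(m-1)/2}$ members, because $m-1$ party counts can vary freely over ranges of length $c\sqrt{tN}$. A member that lies in $W$ has $y_i<3Q+\delta$ for every $i$, and $\sum_iy_i=N-\delta$. So all its party counts are $N/m+O(t)$, and the part has only $O(t^{m-1})$ such members.

By (\ref{eqn:bb}), $\pi(y)$ is within constant factors of a product of fixed powers of the numbers $y_v+1$. Within one part, each $y_v$ is either constant or of order $N$. So $\pi$ varies by at most a constant factor on the part. Hence
\[ \omega(t)\ \le\ C\,(t/N)^{(m-1)/2}\ \le\ C\,(\Lambda/n_0)^{(m-1)/2}. \]
Theorem 1(b) gives the claims for capped and one-round audits. For the sequential audit, the upper bound follows by taking $n_0=\lfloor N/2\rfloor$, and the lower bound follows from (\ref{eqn:ppr}). \hfill$\Box$

\subsection*{Proof of Corollary 2}
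(a) By Theorem 3(a), the threshold $\gamma=(\alpha/(C\log N))^2$ gives an $\alpha$-{\em RLA} if $C$ is large. Let $n=\lceil C'\mu^{-2}\log(1/(\gamma\mu))\rceil$ for a large constant $C'$. We may assume $n<N$. Use (\ref{eqn:mean}), with constants $L$ and $\eta$ such that $P_x({\cal G})\ge0.95$.

On $\cal G$ we have $|\hat x_j-x_j|\le2LN/\sqrt n\le\mu N/2$ for all $j$. So for each $y\in W$ there is a type $j$ with $|\hat x_j-y_j|\ge\mu N/2$ on $\cal G$. Hoeffding's inequality \cite{Hoeffding} gives $P_y({\cal G})\le2e^{-n\mu^2/2}$. Every tally has $\Delta_{t_n}(x,y)\le n$, so $\pi(B(x,\epsilon t_n))\ge(2n/\epsilon)^{-\kappa}$. Thus (\ref{eqn:mean}) is $O(n^\kappa e^{-n\mu^2/2})$, which is at most $\gamma/20$ when $C'$ is large. Markov's inequality finishes the proof.

(b) Consider the tallies in which every type has at least $N/(4d)$ ballots and $Z$ is ranked first on at least $N/2$. They lie in $W$. They include a set $B(z,cN)$, so by regularity their prior mass is bounded below. Each has $P_y(\s)\ge(8d)^{-n}$ for every sample of size $n\le N/(8d)$. Hence $u(\s)\ge c\,(8d)^{-n}$ for all such samples, whereas Theorem 4 requires $\gamma\le N^{-1/2+o(1)}$. \hfill$\Box$

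\subsection*{Proof of Theorem 5}
Let $N=12\nu$. The reported ballots are $5\nu+1$ of type $A>B$, $4\nu-2$ that rank only $B$, and $3\nu+1$ of type $A'>B$. The reported count eliminates $A'$ and elects $B$. In truth, $\nu$ of the ballots reported as $A>B$ are $A'>B$, and there are no other errors. So $A$ and $A'$ have $4\nu+1$ first preferences each, and $B$ is eliminated first.

In a draw from the posterior, let $e$ be the number of errors of this kind and $\delta$ the number of all other errors. Suppose that $e\le2\nu$, $\delta\le\nu/2$ and $|e-\nu|>2\delta+3$. The weaker of $A$ and $A'$ then has at most $4\nu+1-|e-\nu|+\delta<4\nu-2-\delta$ first preferences, and is eliminated. After that $B$ has at least $N-(5\nu+1)-\delta>N/2$ ballots, and wins. Therefore
\[ u\ \le\ Pr[e>2\nu]+Pr[\delta>\nu/2]+Pr[\,|e-\nu|\le2\delta+3,\ \delta\le\nu/2\,]. \]

Four combinations of reported and actual type occur in the election. By Chebyshev's inequality, with probability $1-O(1/n)$ each of their sample counts is within 1\% of its mean. Assume this, and assume as we may that $n$ is large. The posterior then has $E\delta=O(N/n)$, $Ee\le1.1\nu$ and ${\rm Var}\,e=O(N^2/n)$. So the first two terms are $O(1/n)$.

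For the third term, condition on the counts of all the other errors, with $\delta\le\nu/2$. The unsampled part of $e$ is then beta-binomial, with $r\ge\nu$ trials and both parameters of order $n$. The beta density is $O(\sqrt n)$, and $\int_0^1\binom ri\theta^i(1-\theta)^{r-i}\,d\theta=1/(r+1)$. So each value of $e$ has probability $O(\sqrt n/N)$. The third term is thus at most $O(\sqrt n/N)\cdot E(4\delta+7)=O(n^{-1/2})$. \hfill$\Box$

\end{document}
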